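# One example or all of them: the equilibrium states of a Hebbian network that learns a concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network of $N$ neurons is given $M$ noisy examples, of quality $r$, of each of $K$ archetypes. We ask how many examples take part in its equilibrium state, and we prove that at low load the answer is one or all. For every large odd $M$, every $K$ and every $r$, a ground state of a large network is exactly one example or exactly the majority vote of a whole class. The two exchange roles at a single value of $r$, at which $Mr^2\to0.5288\ldots$ This amounts to a sharp Khintchine inequality for biased signs. We also determine the phase diagram at all temperatures when $M\to\infty$, $Mr^2$ converges and $KM=o(N)$, with no ansatz on the overlaps. A first-order line separates memorization from generalization, and heating lowers the number of examples needed to cross it.

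---

The Hopfield network [1] has simple equilibrium states when it stores few independent patterns. Mixtures of patterns can be metastable, but the Gibbs measure selects a single pattern [2,3]. For independent patterns the free energy is now known at every load [4].

Correlated patterns allow mixtures to compete with pure states [5,6]. Fontanari [7] observed that this is how a Hebbian network generalizes: the symmetric mixture of noisy examples represents the archetype behind them. Agliari, Alemanno, Barra and De Marzo [8] related this mechanism to Boltzmann machines and estimated the dataset sizes it requires. Their free energy is computed by assuming that all $M$ examples of the retrieved class have the same overlap with the network.

That assumption leaves a question open. *Can the network form a partial concept, built from some of the examples, or from all of them with unequal weights?* There is reason to expect so. For very noisy data, the votes of $1,3,5,\dots$ examples are all local minima, with energies that increase in this order [2]. As the data improve, the ground state might climb this staircase one step at a time.

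We prove that it jumps from the first step to the last. The two winning states are the familiar ones of [5–8], and the new result is that every other state loses. The closest rigorous work that we know is by Alemanno, Camanzi, Manzan and Tantari [9]. They study the same variational problem for one archetype, and prove that the overlaps are equal on the Nishimori line, where $r$ is tied to the temperature. Exact ground states are also known for a deterministic family of distorted patterns [10]. Recent replica studies address the spectrum of the couplings [11] and other learning rules [12].

Section A below introduces the model, and Section B states the results for finite and for diverging $M$. The Supplementary Information contains the proofs.

## Results

### A. The model and its two candidate states

We use the model of [8]. The archetype entries $\xi_i^\mu$ are independent fair signs. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, where the $\chi_i^{\mu,a}$ are further independent signs of mean $r\in(0,1)$. Here $i\le N$, $\mu\le K$ and $a\le M$. Write $\eta_i\in\{\pm1\}^{KM}$ for the data at site $i$, and $\eta$ for a generic copy. For $\sigma\in\{\pm1\}^N$, set

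$$
n(\sigma)=\frac1N\sum_i\eta_i\sigma_i,\qquad m_\mu(\sigma)=\frac1N\sum_i\xi^\mu_i\sigma_i,\qquad H(\sigma)=-\frac N2|n(\sigma)|^2,
$$

where $|\cdot|$ is the Euclidean norm. The Gibbs measure is $e^{-\beta H}/\mathcal Z$. For $\beta=\infty$ it is uniform on the ground states.

A *rule* is a function $f:\{\pm1\}^{KM}\to\{\pm1\}$. As $N\to\infty$, the configuration $\sigma_i=f(\eta_i)$ has energy per neuron $-W(f)/2$, where

$$
W(f)=\big|\mathbb E[f(\eta)\eta]\big|^2 .
$$

Let $S=\sum_{a\le M}\chi_a$ be a sum of independent signs of mean $r$. Put $A=\mathbb E|S|$ and $p_s=\mathbb P(|S|=s)$. Two families of rules will matter.

* The *example rules* $f=\pm\eta^{\mu,a}$ have weight
$$W_E=1+(M-1)r^4 .$$
* The *vote rules* are $f=\pm\operatorname{sign}\sum_a\eta^{\mu,a}$. For even $M$, ties are broken by one fixed example of class $\mu$, or by its negative. Their weight is
$$W_C=\frac{A^2}{M}+\frac{M}{M-1}\,p_0^2 .$$

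The last term vanishes for odd $M$. For even $M$ it follows from $\mathbb E[\chi_a\chi_b\mid S=0]=-1/(M-1)$ for $a\ne b$.

Throughout, $Z$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. Define $\lambda_*$ by

$$
\mathbb E\big|\sqrt{\lambda_*}+Z\big|=1,\qquad \lambda_*=0.5288\ldots
$$

### B. Analytical results

#### 1. Datasets of finite size

**Theorem 1.** *There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$, and suppose that $M$ is odd or $K=1$. Then, for every $r\in(0,1)$,*

$$
\max_fW(f)=\max_{|w|=1}\big(\mathbb E|w\cdot\eta|\big)^2=\max\{W_E,W_C\}. \tag{1}
$$

*There is a threshold $r_M$, independent of $K$, with $Mr_M^2\to\lambda_*$. The maximizing rules are exactly the example rules for $r<r_M$, the vote rules for $r>r_M$, and both families for $r=r_M$.*

*For fixed $K,M,r$, almost surely for all large $N$, every ground state is given at every site by $\sigma_i=f(\eta_i)$ for some maximizing rule $f$.*

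For odd $M$, even the vote of $M-2$ examples is therefore never a ground state. At $r_M$ the overlap with the archetype jumps from $r_M$, which tends to zero, to a value that tends to $2\Phi(\sqrt{\lambda_*})-1\approx0.533$.

For $K=1$, equation (1) gives the best constant in

$$
\Big(\mathbb E\Big|\sum_{a\le M}w_a\chi_a\Big|\Big)^2\le\max\{W_E,W_C\}\sum_{a\le M}w_a^2 .
$$

For fair signs the best constant is $1$, and near-extremizers are close to a coordinate vector [13,14]. Theorem 1 describes what happens for every bias.

**Remark 1.** The parity condition is necessary. If $M$ is even and $K\ge2$, the ties of one class can be broken by the vote of another. This rule has weight $A^2/M+p_0^2W_C$, which exceeds $W_C$ once $W_C>M/(M-1)$. The next theorem needs no parity condition.

#### 2. Datasets of diverging size

Let $\ell(x)=\beta^{-1}\log\cosh\beta x$, with $\ell(x)=|x|$ for $\beta=\infty$. For $\lambda\ge0$, define

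$$
F_E=\max_{x\ge0}\Big[\ell(x)-\frac{x^2}2\Big],\qquad
F_C=\max_{y\ge0}\Big[\mathbb E\,\ell\big(y(\sqrt\lambda+Z)\big)-\frac{y^2}2\Big].
$$

The brackets are strictly concave in $x^2$ and $y^2$, so they have unique maximizers $x_E$ and $y_C$. These are positive exactly when $\beta>1$ and $\beta(1+\lambda)>1$, respectively. Put

$$
\bar m=\mathbb E\,\ell'\big(y_C(\sqrt\lambda+Z)\big).
$$

For $\beta>1$, let $\lambda_c(\beta)$ be the solution of $F_C=F_E$. For $\beta\le1$, set $\lambda_c=0$. Finally, let $e^{\mu,a}$ be the standard basis of $\mathbb R^{KM}$, and let $c^\mu=M^{-1/2}\sum_ae^{\mu,a}$.

**Theorem 2.** *The threshold $\lambda_c$ is well defined, and it increases strictly from $0$ to $\lambda_*$ as $\beta$ goes from $1$ to $\infty$.*

*Fix $\beta\in(0,\infty]$ and $\lambda>0$. Along any sequence with $M\to\infty$, $Mr^2\to\lambda$ and $KM/N\to0$,*

$$
\frac1{\beta N}\log\big(2^{-N}\mathcal Z\big)\longrightarrow\max\{F_E,F_C\}
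$$

*in probability. For $\beta=\infty$ the left side means $-\min H/N$. A Gibbs sample $\sigma$ satisfies the following, with convergence in probability.*

*(i) If $\lambda<\lambda_c$, there are random $\mu$, $a$ and $\epsilon=\pm1$ such that*
$$|n(\sigma)-\epsilon x_Ee^{\mu,a}|\to0,\qquad \max_\nu|m_\nu(\sigma)|\to0 .$$

*(ii) If $\lambda>\lambda_c$, there are random $\mu$ and $\epsilon=\pm1$ such that*
$$|n(\sigma)-\epsilon y_Cc^{\mu}|\to0,\qquad \max_\nu|m_\nu(\sigma)-\epsilon\bar m\,\delta_{\mu\nu}|\to0 .$$

*(iii) If $\lambda=\lambda_c$, the sample is asymptotically of one of these two forms.*

There are thus exactly three phases.

| Phase | Region | Examples involved | Archetype overlap |
|---|---|---|---|
| paramagnetic | $\beta(1+\lambda)\le1$ | none | $0$ |
| memorizing | $\lambda<\lambda_c(\beta)$ | one | $0$ |
| concept | $\lambda>\lambda_c(\beta)$ and $\beta(1+\lambda)>1$ | a whole class, equally | $\bar m>0$ |

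The concept emerges continuously from the paramagnetic phase. It emerges by a jump from the memorizing phase, because $\bar m>0$ at $\lambda=\lambda_c>0$. For a dataset with $0<\lambda<\lambda_*$, a cold network memorizes, a warmer one generalizes, and a hot one does neither.

**Remark 2.** Theorem 2 holds along every admissible sequence. Its conclusions therefore hold to any prescribed accuracy whenever $M\ge1/\delta$, $|Mr^2-\lambda|\le\delta$ and $KM\le\delta N$, for a suitable $\delta>0$. This includes small positive loads $\alpha=K/N$.

**Remark 3.** At low load, the equal-overlap assumption of [8] is asymptotically correct for $\lambda>\lambda_c$ and incorrect for $\lambda<\lambda_c$. In particular, there is a phase transition at $\alpha=0$, which that assumption hides. The crossover $M_\times=(1+r)/r$ of [8] has $Mr^2\to0$ as $r\to0$, so for $\beta>1$ it comes before the concept reaches equilibrium. The signal-to-noise estimate of [8] gives the correct scale $r^{-2}$. The continuous transition proposed in [8] at $M\sim\alpha r^{-4}$ belongs to a different regime, which we do not treat.

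## Conclusions

In the regimes studied here, Hebbian learning forms no partial concepts at equilibrium. The network recalls one example until the dataset has about $\lambda_c(\beta)/r^2$ examples per class, and then it uses a whole class.

Two mechanisms are responsible. A state that interpolates between an example and the concept can at best be a saddle point, because of a log-concavity property of the heat flow. Small changes of the voting weights are invisible to that argument, and they are excluded by a martingale comparison on the slices of the cube.

The constant $M_0$ comes from a compactness argument and is not explicit. Whether Theorem 1 holds for small $M$ remains open, as does the analogue of Theorem 2 when $KM/N$ is not small.

---

# Supplementary Information

## Appendix A: Statistical mechanics at low load

### 1. Setting and tools

**Definition 1.** For $n\in\mathbb R^{KM}$, $x\in\mathbb R$ and $t\ge0$, set

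$$
F(n)=\mathbb E\,\ell(n\cdot\eta)-\frac{|n|^2}2,\qquad U(x,t)=\mathbb E\,\ell(x+\sqrt tZ).
$$

With $b_\mu=n\cdot c^\mu$, we have

$$
n\cdot\eta=r\sqrt M\sum_\mu b_\mu\xi^\mu+\sum_{\mu,a}n_{\mu,a}\,\xi^\mu(\chi^{\mu,a}-r). \tag{A1}
$$

Computing the variance, and applying Hoeffding's lemma first to $\chi$ and then to $\xi$, gives

$$
\mathbb E(n\cdot\eta)^2\le\Lambda|n|^2,\qquad 
\mathbb Ee^{n\cdot\eta}\le e^{(1+Mr^2)|n|^2/2},\qquad \Lambda:=1+(M-1)r^2. \tag{A2}
$$

We use four standard results.

* **(T1)** Marginals of log-concave functions are log-concave [15].
* **(T2)** Let $G$ be a sum of independent centered variables, each bounded by $\delta$, with total variance $s^2$. Then $|\mathbb E\psi(G)-\mathbb E\psi(sZ)|\le\delta$ for every 1-Lipschitz $\psi$ [16].
* **(T3)** If $\psi$ is 1-Lipschitz and $\psi(0)=0$, symmetrization and contraction [17] give
$$\mathbb E\sup_{|z|\le L}\Big|\frac1N\sum_i\psi(z\cdot\eta_i)-\mathbb E\psi(z\cdot\eta)\Big|\le4L\sqrt{KM/N}.$$
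* **(T4)** A convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement [18].

The next observation is familiar from the Friedgut–Kalai–Naor theorem [13].

**Lemma 1.** *If $R$ is a sum of independent, bounded, centered variables with variances $s_j^2$, then*
$$\operatorname{Var}(R^2)\ge2\Big(\sum_js_j^2-\max_js_j^2\Big)^2 .$$

*Proof.* Expanding $\mathbb ER^4$ gives $\operatorname{Var}(R^2)\ge2\sum_{i\ne j}s_i^2s_j^2$. The last sum is at least $(\sum s_j^2)(\sum s_j^2-\max s_j^2)$. ∎

### 2. Hybrid states are saddle points

The first assertion below is an instance of the preservation of log-concavity by the Dirichlet heat flow, due to Brascamp and Lieb [19]. The last is a concavity property of GHS type [20].

**Lemma 2.** *Fix $t>0$. Put $k=-U_{xxx}$ and $J=U_x-xU_{xx}$. On $x>0$, the function $k$ is positive and log-concave, and*

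$$
J>0,\qquad k_x\,J<x\,k^2. \tag{A3}
$$

*Moreover, for every $t\ge0$, the function $v\mapsto U(\sqrt v,t)$ is strictly increasing and strictly concave.*

*Proof.* Let $\varphi_t$ be the density of $\sqrt tZ$. For $\beta=\infty$ we have $k=2x\varphi_t(x)/t$, which is positive and log-concave.

For finite $\beta$, the function $k_0=-\ell'''=2\beta^2\tanh(\beta x)\operatorname{sech}^2(\beta x)$ is odd, and it is positive and log-concave on $x>0$. By oddness,

$$
k(x)=\int_0^\infty\varphi_t(x-y)\big(1-e^{-2xy/t}\big)k_0(y)\,dy .
$$

The function $s\mapsto\log(1-e^{-s^2})$ is increasing and concave on $s>0$, since its derivative is $2s/(e^{s^2}-1)$. The function $\sqrt{xy}$ is concave. Hence the integrand is jointly log-concave on the positive quadrant, and (T1) applies.

Next, $J(0)=0$ and $J_x=xk$, so $J(x)=\int_0^xyk(y)\,dy>0$. The second inequality in (A3) is clear if $k_x\le0$. Otherwise put $\tau=k_x(x)/k(x)>0$. Log-concavity gives $k(y)\le k(x)e^{-\tau(x-y)}$. Hence $J(x)<xk(x)/\tau$, which is the claim.

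Finally, $U_x>0$ and $(U_x/x)_x=-J/x^2<0$ on $x>0$. This proves the last assertion for $t>0$. For $t=0$ it holds because $\ell'(x)/x$ is positive and strictly decreasing. ∎

**Proposition 1.** *Let $\lambda\ge0$. On the domain $t\ge0$, $x\ge\sqrt{\lambda t}$, the function*

$$
\Theta(x,t)=U(x,t)-\frac{x^2+(1-\lambda)t}{2}
$$

*has maximum $\max\{F_E,F_C\}$. The only possible maximizers are $(x_E,0)$ and $(\sqrt\lambda\,y_C,y_C^2)$, where $\Theta$ equals $F_E$ and $F_C$, respectively.*

*Proof.* Write $x^2=\gamma^2+\lambda t$. Then $\Theta\le\sqrt{\gamma^2+(1+\lambda)t}-(\gamma^2+t)/2$, so the maximum is attained.

Since $U_t=U_{xx}/2$, an interior critical point satisfies $U_x=x$ and $U_{xx}=1-\lambda$. Thus $J=\lambda x$ there, and the Hessian is

$$
\begin{pmatrix}-\lambda&-k/2\\-k/2&-k_x/4\end{pmatrix}.
$$

Its determinant $(\lambda k_x-k^2)/4$ is negative by (A3). Every maximizer therefore lies on the boundary. The restrictions of $\Theta$ to $t=0$ and to $(x,t)=(\sqrt\lambda y,y^2)$ are the brackets that define $F_E$ and $F_C$. ∎

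### 3. Reduction to two variables as $M\to\infty$

Let $\mathcal W$ consist of the points $\pm x_Ee^{\mu,a}$ if $F_E>F_C$, of the points $\pm y_Cc^\mu$ if $F_E<F_C$, and of both families if $F_E=F_C$.

**Proposition 2.** *Let $M\to\infty$ and $Mr^2\to\lambda\in[0,\infty)$, with $K$ varying arbitrarily. Then $\max F\to\max\{F_E,F_C\}$. Suppose also that $\lambda>0$ or $F_E>F_C$. Then $F(n)-\max F\to0$ implies $\operatorname{dist}(n,\mathcal W)\to0$.*

*Proof.* We have $F(x_Ee^{1,1})=F_E$, and $F(y_Cc^1)\to F_C$ by (T2). This gives the lower bound.

Now take a sequence with $F(n)-\max F\to0$. It is bounded, because $F(n)\le\sqrt\Lambda|n|-|n|^2/2$. Split $n=n^>+n^<$, where $n^>$ keeps the coordinates of modulus greater than $M^{-1/4}$. There are at most $|n|^2\sqrt M$ of these. By Cauchy–Schwarz, $\sum_\mu(n^>\cdot c^\mu)^2\le|n|^4/\sqrt M$. Hence the vector $b=(b_\mu)$ of (A1) satisfies

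$$
|b|\le|n^<|+o(1). \tag{A4}
$$

Write (A1) as $n\cdot\eta=R+G$, where

$$
R=r\sqrt M\sum_\mu b_\mu\xi^\mu+\sum_{\mu,a}n^>_{\mu,a}\xi^\mu(\chi^{\mu,a}-r).
$$

Condition on $\xi$ and on the $\chi^{\mu,a}$ that appear in $R$. Then $G$ is a sum of independent centered variables bounded by $2M^{-1/4}$, with total variance $(1-r^2)|n^<|^2$. By (T2),

$$
\mathbb E\,\ell(n\cdot\eta)=\mathbb E\,U(R,|n^<|^2)+o(1).
$$

Pass to a subsequence along which $|n^>|\to\gamma$, $|n^<|^2\to t$, $|b|^2\to t'$ and $R\to R_\infty$ in law. As in (A2), $R$ is uniformly sub-Gaussian, so all its moments converge. In particular $\mathbb ER_\infty^2=\gamma^2+\lambda t'$. Also $t'\le t$ by (A4). Lemma 2 and Jensen's inequality give

$$
\begin{aligned}
\lim F(n)&=\mathbb E\,U(R_\infty,t)-\tfrac12(\gamma^2+t)\\
&\le U\big(\sqrt{\gamma^2+\lambda t'},t\big)-\tfrac12(\gamma^2+t)\\
&\le\Theta\big(\sqrt{\gamma^2+\lambda t},t\big)\le\max\{F_E,F_C\}.
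\end{aligned}
$$

This proves the convergence of $\max F$, and it forces equality at each step. Thus $R_\infty^2$ is constant, so $\operatorname{Var}(R^2)\to0$. Moreover $\lambda t'=\lambda t$, and Proposition 1 leaves two cases.

*Case $(\gamma,t)=(x_E,0)$, with $F_E\ge F_C$.* Here $n^<\to0$ and $b\to0$, so the first sum in $R$ tends to zero in $L^4$. Apply Lemma 1 to the second sum, conditionally on $\xi$. It shows that one coordinate carries all but $o(1)$ of $|n^>|^2$.

*Case $(\gamma,t)=(0,y_C^2)$, with $F_C\ge F_E$.* By hypothesis $\lambda>0$, so $t'=t$. Hence $|n-\sum_\mu b_\mu c^\mu|\to0$. The second sum in $R$ tends to zero in $L^4$. Lemma 1, applied to the first sum, shows that one $b_\mu$ carries all but $o(1)$ of $|b|^2$.

In both cases $\operatorname{dist}(n,\mathcal W)\to0$. Every subsequence has a further subsequence of this kind, which completes the proof. ∎

### 4. The coexistence line

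**Proposition 3.** *For $\beta\in(1,\infty]$, the difference $F_C-F_E$ is strictly increasing in $\lambda$ and has a unique zero $\lambda_c>0$. The function $\lambda_c(\beta)$ is strictly increasing, tends to $0$ as $\beta\downarrow1$, and tends to $\lambda_c(\infty)=\lambda_*$ as $\beta\to\infty$.*

*Proof.* Since $y_C>0$, Lemma 2 shows that the continuous function $F_C$ is strictly increasing in $\lambda$. It is also unbounded. At $\lambda=0$, strict concavity of $\ell(\sqrt{\cdot})$ gives $\mathbb E\ell(y_CZ)<\ell(y_C)$, so $F_C<F_E$. This proves the first assertion.

At $\beta=\infty$ we have $F_E=1/2$ and $F_C=(\mathbb E|\sqrt\lambda+Z|)^2/2$, so $\lambda_c=\lambda_*$. The limit $\beta\to\infty$ follows from $0\le|x|-\ell(x)\le\beta^{-1}\log2$. The limit $\beta\downarrow1$ follows because, at $\beta=1$, we have $F_E=0<F_C$ for every $\lambda>0$.

For monotonicity, we first show that $y_C<x_E$ when $1<\beta<\infty$ and $F_E=F_C$. Put $Y=\sqrt\lambda+Z$ and $\Delta(s)=\mathbb E\ell(sY)-\ell(s)$. Then

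$$
\frac{\Delta(s)}{s\tanh\beta s}=\int_0^\infty\frac{\tanh\beta sy}{\tanh\beta s}\,\big[\mathbb P(|Y|>y)-\mathbf 1_{y<1}\big]\,dy. \tag{A5}
$$

The bracket is negative for $y<1$ and positive for $y>1$. The $s$-derivative of the ratio in the integrand has the opposite signs, because $x(\log\tanh x)'=2x/\sinh2x$ is strictly decreasing. Hence (A5) has a strictly negative derivative on $s>0$.

The equality $F_E=F_C$ implies $\Delta(x_E)\le0\le\Delta(y_C)$. If $\Delta(x_E)=0$, then $x_E$ maximizes both brackets. This gives $\Delta'(x_E)=0$, which contradicts the previous paragraph. So $\Delta(x_E)<0$, and therefore $y_C<x_E$.

Use $\beta x$ and $\beta y$ as the variables of maximization. The envelope theorem then gives

$$
\partial_\beta\big[\beta(F_E-F_C)\big]=\tfrac12(x_E^2-y_C^2).
$$

For fixed $\lambda$, the function $\beta(F_E-F_C)$ thus has a positive derivative at each of its zeros in $(1,\infty)$. It is consequently positive to the right of any such zero. This says that $\lambda_c$ is strictly increasing. ∎

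### 5. Proof of Theorem 2

The passage from $F$ to the Gibbs measure follows the usual low-load route [3]. Put $d=KM$ and

$$
F_N(z)=\frac1N\sum_i\ell(z\cdot\eta_i)-\frac{|z|^2}2 .
$$

By (T3), $F_N-F\to0$ in probability, uniformly on each ball of fixed radius. By (T3) with $\psi=|\cdot|$, with probability tending to one,

$$
\frac1N\sum_i|z\cdot\eta_i|\le L|z|\quad\text{for all }z,\qquad L:=\sqrt{1+\lambda}+1. \tag{A6}
$$

On this event $|n(\sigma)|\le L$ for every $\sigma$.

*Finite $\beta$.* Given a Gibbs sample $\sigma$, let $z$ be Gaussian with mean $n(\sigma)$ and covariance $I/(\beta N)$. Then $\mathbb E|z-n(\sigma)|^2=d/(\beta N)\to0$. Summing over $\sigma$ gives

$$
2^{-N}\mathcal Z=\int e^{\beta NF_N(z)}\,\omega(dz),\qquad \omega(dz)=\Big(\frac{\beta N}{2\pi}\Big)^{d/2}dz,
$$

and the normalized integrand is the law of $z$. A fraction $1-o(1)$ of the integral comes from $|z|\le L+1$.

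A ball of fixed radius $\rho>0$ has $\omega$-measure $(\beta N\rho^2/2)^{d/2}/\Gamma(d/2+1)$. This is $e^{o(N)}$ because $d=o(N)$. Also, $F$ is Lipschitz on fixed balls, uniformly in $d$, and its maximizers are bounded. Comparing with a small ball around a maximizer of $F$ therefore gives, in probability,

$$
\frac1{\beta N}\log(2^{-N}\mathcal Z)-\max F\to0,\qquad F(z)-\max F\to0 .
$$

*Infinite $\beta$.* Here $F_N(z)=\max_\sigma z\cdot n(\sigma)-|z|^2/2$. Thus $\max F_N=-\min H/N$, and $z=n(\sigma)$ maximizes $F_N$ for every ground state $\sigma$. The same two limits follow. Flipping one spin of a ground state cannot increase $|n|^2$, which gives

$$
\sigma_i\,n(\sigma)\cdot\eta_i\ge d/N>0. \tag{A7}
$$

In both cases, Proposition 2 gives the free energy and shows that $|n(\sigma)-z^*|\to0$, where $z^*$ is a point of $\mathcal W$ nearest to $z$. Proposition 3 identifies $\mathcal W$ for $\beta>1$. For $\beta\le1$ we have $x_E=F_E=0$, so $\mathcal W=\{\pm y_Cc^\mu\}$.

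*Archetype overlaps.* We claim that, uniformly in $\nu$,

$$
m_\nu(\sigma)=\frac1N\sum_i\xi_i^\nu\,\ell'(z^*\cdot\eta_i)+o(1). \tag{A8}
$$

For finite $\beta$, the spins are independent given $z$, with means $\ell'(z\cdot\eta_i)$. Hoeffding's inequality and a union bound over $K\le N$ archetypes give (A8) with $z$ in place of $z^*$. By (A6), replacing $z$ by $z^*$ costs at most $\beta L|z-z^*|$.

For $\beta=\infty$, fix $\delta>0$. By (A6) and (A7), the fraction of sites with $\sigma_i\ne\operatorname{sign}(z^*\cdot\eta_i)$ is at most

$$
\frac1N\#\{i:|z^*\cdot\eta_i|\le\delta\}+\frac{L|z-z^*|}{\delta}.
$$

The first term is $O(\delta)+o(1)$ simultaneously for all $z^*\in\mathcal W$, by Hoeffding's inequality and the central limit theorem. Letting $\delta\to0$ proves (A8).

There are $O(N^2)$ pairs $(\nu,z^*)$, so a further union bound replaces the average in (A8) by $\mathbb E[\xi^\nu\ell'(z^*\cdot\eta)]$. For $z^*=x_Ee^{\mu,a}$ this equals $r\ell'(x_E)\delta_{\mu\nu}$, which tends to zero. For $z^*=y_Cc^\mu$ it vanishes if $\nu\ne\mu$ and tends to $\bar m$ if $\nu=\mu$. ∎

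## Appendix B: Exact ground states

This appendix proves Theorem 1. Put $\Psi(w)=\mathbb E|w\cdot\eta|$. Exchanging two maxima gives

$$
\max_f\sqrt{W(f)}=\max_f\max_{|w|=1}\mathbb E[f(\eta)\,w\cdot\eta]=\max_{|w|=1}\Psi(w).
$$

If $f$ is a maximizing rule, the direction $w$ of $\mathbb E[f\eta]$ maximizes $\Psi$, and $f=\operatorname{sign}(w\cdot\eta)$ wherever $w\cdot\eta\ne0$. The classification of maximizing rules therefore reduces to the following statement.

**Proposition 4.** *Let $M$ be sufficiently large, with $M$ odd or $K=1$. For every $r\in(0,1)$ and every maximizing unit vector $w$, the field $w\cdot\eta$ never vanishes, and its sign is an example rule or a vote rule.*

We argue by contradiction. Take counterexamples with $M\to\infty$ and $Mr^2\to\lambda\in[0,\infty]$. Sections 1–5 show that they cannot exist.

### 1. Localization

After passing to a subsequence, relabelling and changing sign, one of the following holds:

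* **(E)** $|w-e^{1,1}|\to0$ and $\lambda\le\lambda_*$;
* **(C)** $|w-c^1|\to0$ and $\lambda_*\le\lambda\le\infty$.

For finite $\lambda$ this is Proposition 2 at $\beta=\infty$, since $\Psi(w)w$ maximizes $F$.

For $\lambda=\infty$, put $B=\sum_\mu(w\cdot c^\mu)\xi^\mu$. Maximality and (A1) give

$$
r\sqrt M\le\Psi(c^1)\le\Psi(w)\le r\sqrt M\,\mathbb E|B|+1 .
$$

Since $\mathbb EB^2\le1$, it follows that $|B|\to1$ in $L^2$. As $B$ is uniformly sub-Gaussian, $\operatorname{Var}(B^2)\to0$. Lemma 1 now gives (C).

### 2. Rigidity of the example

Assume (E). Let $n_E=e^{1,1}+r^2\sum_{a>1}e^{1,a}$. Then $n_E=\mathbb E[\eta^{1,1}\eta]$, $|n_E|^2=W_E$ and $|n_E-e^{1,1}|\to0$. Rescale so that $w=n_E+z$, with $z\perp n_E$ and $|z|\to0$.

For large $M$, every value of $\eta$ satisfies

$$
\eta^{1,1}\,n_E\cdot\eta\ge1-(M-1)r^2\ge0.4 .
$$

Apply $|x|=x+2(-x)_+$ to $x=\eta^{1,1}w\cdot\eta$. Using $(y-s)_+\le y^4/s^3$ and (A2), we get

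$$
\Psi(w)\le W_E+2\,\mathbb E(|z\cdot\eta|-0.4)_+\le W_E+O(|z|^4).
$$

On the other hand, maximality gives $\Psi(w)\ge\sqrt{W_E}\,|w|\ge W_E+|z|^2/3$. Hence $z=0$ for large $M$, and $\operatorname{sign}(w\cdot\eta)=\eta^{1,1}$ everywhere.

### 3. Comparing the slices of the cube

Assume (C). Rescale so that $w=(\mathbf 1+u,w')$. Here $\mathbf 1=(1,\dots,1)\in\mathbb R^M$, $u\perp\mathbf 1$, and $w'$ collects the other classes. Then $\rho^2:=|u|^2+|w'|^2=o(M)$, and maximality gives

$$
\Psi(w)\ge\sqrt{W_C}\,\sqrt{M+\rho^2}. \tag{B1}
$$

Write $\xi^1w\cdot\eta=S+u\cdot\chi+X$, where $\chi$ and $S$ refer to the first class. The variable $X$ is symmetric and independent of $\chi$, with $\mathbb EX^2\le\Lambda|w'|^2$.

The difficulty is that $u\cdot\chi$ depends on $S$. We replace it by a single variable that works for all values of $S$. Let $T_j$ be the sum of the first $j$ entries of a uniformly random permutation of $u$. Let $V=2T_l$, where $l$ is chosen uniformly from $\{\lfloor M/2\rfloor,\lceil M/2\rceil\}$. Take all of these choices independent of $X$.

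Since $T_{M-j}$ has the law of $-T_j$, the variable $V$ is symmetric. A direct computation and (T4) give

$$
\mathbb EV^2\le\frac{M}{M-1}|u|^2,\qquad \mathbb EV^4=O(|u|^4), \tag{B2}
$$

with equality in the first bound when $M$ is even.

**Lemma 3.** *With $\kappa_s=(M+s)/(2\lfloor M/2\rfloor)$,*

$$
\Psi(w)-A\le\sum_{s\ge0}p_s\,\mathbb E\big(|\kappa_sV+X|-s\big)_+ . \tag{B3}
$$

*The bound remains valid if any $\kappa_s$ is increased.*

*Proof.* Given $S=s\ge0$, the negative entries of $\chi$ form a uniform set of size $j=(M-s)/2$. So $u\cdot\chi$ has the law of $-2T_j$. The case $S=-s$ is symmetric, and therefore

$$
\Psi(w)=\sum_sp_s\,\mathbb E\big|s-2T_{(M-s)/2}-X\big| .
$$

The entries of $u$ sum to zero, so $\mathbb E[T_{j+1}\mid T_1,\dots,T_j]=T_j-T_j/(M-j)$. Thus $T_j/(M-j)$ is a martingale for $j<M$, as in [21].

Multiplying a centered variable by a larger positive constant increases it in convex order. For both values of $l$ we have $j\le l$ and $(M-j)/(M-l)\le\kappa_s$. Conditional Jensen then gives $\mathbb E\psi(2T_j)\le\mathbb E\psi(\kappa V)$ for all convex $\psi$ and all $\kappa\ge\kappa_s$.

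Finally, $\mathbb E|s-Y|=s+\mathbb E(|Y|-s)_+$ for every symmetric $Y$. Take $Y=\kappa V+X$ and use $\sum_sp_ss=A$. ∎

Two elementary estimates will be used with this lemma. Since $(x-s)_+$ is convex in $s$, it is at most its average over $[s-1,s+1]$. Hence

$$
\sum_{s=s_0,\,s_0+2,\dots}(x-s)_+\le\tfrac14(x-s_0+1)_+^2 . \tag{B4}
$$

If $\lambda=\infty$, we also have, uniformly in $x\ge0$,

$$
\sum_{s\ge1}p_s(x-s)_+\le\Big(\frac13+o(1)\Big)\frac{x^2}{Mr}. \tag{B5}
$$

To prove (B5), use $(x-s)_+\le x^2/(4s)$ for the terms with $s\ge3Mr/4$. For the other terms, note that the point probabilities of $S$ increase up to a mode that is at least $Mr-2$. The interval $[3Mr/4,7Mr/8]$ contains at least $Mr/16-1$ possible values of $S$. By Chebyshev's inequality, their total probability is at most $64/(Mr^2)$. So $p_s=o(1/(Mr))$ uniformly for $s<3Mr/4$, and (B4) finishes the proof.

### 4. Rigidity of the vote for odd $M$

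Suppose that $\rho>0$. Since $W_C=A^2/M$, inequality (B1) gives

$$
\Psi(w)-A\ge\Big(\frac12-o(1)\Big)\frac AM\,\rho^2. \tag{B6}
$$

*Case $\lambda=\infty$.* Replace every $\kappa_s$ by $3$. For large $M$ we have $\mathbb E(3V+X)^2\le\Lambda\rho^2$, and $\Lambda\sim Mr^2$. By (B3) and (B5),

$$
\Psi(w)-A\le\big(\tfrac13+o(1)\big)\,r\rho^2 .
$$

This contradicts (B6), because $A\ge Mr$.

*Case $\lambda<\infty$.* Put $y=\sqrt\lambda$ and fix $\varepsilon>0$. By the local central limit theorem, there is $\delta>0$ such that, for large $M$,

$$
p_s\le\frac{4(\varphi(y)+\varepsilon)}{\sqrt M}\qquad\text{for } s\le\delta\sqrt M .
$$

For these $s$, replace $\kappa_s$ by $1.1$. Since $\Lambda\to1+\lambda>1.5$, we have $\mathbb E(1.1V+X)^2\le\Lambda\rho^2$. By (B4) with $s_0=1$, these terms contribute at most $(\varphi(y)+\varepsilon)\Lambda\rho^2/\sqrt M$ to (B3).

For $s>\delta\sqrt M$, use $(x-s)_+\le x^4/s^3$ together with (A2) and (B2). These terms contribute $O(\rho^4\delta^{-3}M^{-3/2})=o(\rho^2/\sqrt M)$.

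Compare with (B6), using $A/\sqrt M\to\mathbb E|y+Z|$, and let $\varepsilon\to0$. We obtain $\mathbb E|y+Z|\le2\varphi(y)(1+y^2)$. This is impossible for $y>0$, since

$$
\mathbb E|y+Z|=2\varphi(y)+y\int_{-y}^y\varphi>2\varphi(y)(1+y^2).
$$

Thus $\rho=0$ for large $M$, and $w$ defines the vote of the first class.

### 5. Rigidity of the vote for even $M$ and $K=1$

Now $X=0$ and $\kappa_s=1+s/M$. Put $v^2=\mathbb EV^2$, and define

$$
h(x)=\sqrt{W_C}\sqrt{M+\tfrac{M-1}Mx^2}-A,\qquad g(x)=\sum_{s\ge2}p_s(\kappa_sx-s)_+ .
$$

Equations (B1)–(B3) say that

$$
h(v)\le\mathbb E\big[p_0|V|+g(|V|)\big]. \tag{B7}
$$

Cauchy–Schwarz and the formula for $W_C$ give $h(x)\ge p_0x$. The function $h$ is concave in $x^2$, so it lies below its tangent parabola

$$
Q(x)=h(v)+\theta(x^2-v^2),\qquad\theta=\big(\tfrac12+o(1)\big)\sqrt{W_C/M}.
$$

Hence the quadratic $Q(x)-p_0x$ is nonnegative at its vertex $x_*=p_0/(2\theta)$. It follows that

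$$
Q(x)-p_0x\ge\theta(x-x_*)^2. \tag{B8}
$$

We have $\liminf W_C\ge1$ and $p_0\le\sqrt{2/(\pi M)}$, so $0<x_*<1$ for large $M$.

We claim that $g(x)<\theta(x-1)^2$ whenever $g(x)>0$. Such an $x$ exceeds $2M/(M+2)>1.9$. If $\lambda=\infty$, then $\kappa_s\le2$ and (B5) give $g(x)=O(x^2/(Mr))=o(r)x^2$. This proves the claim, because $\theta\ge(\frac12-o(1))r$.

If $\lambda<\infty$, the local central limit theorem gives $p_s\le1.6/\sqrt M$ for all $s$. Split the sum at $s=M/100$ and use (B4) with $s_0=2$. For $x>1.9$ and large $M$,

$$
g(x)\le\frac{0.4\,(1.01x-1)^2}{\sqrt M}+\frac{100x^2}M\le\frac{0.45\,(x-1)^2}{\sqrt M},
$$

which proves the claim in this case too.

Together with (B8), the claim shows that $p_0x+g(x)\le Q(x)$ for all $x\ge0$, with equality possible only at $x_*$. Since $\mathbb EQ(|V|)=h(v)$, inequality (B7) forces $|V|=x_*$ almost surely.

Exchanging an index $a$ in the sampled half with an index $b$ outside it changes $V$ by $2(u_b-u_a)$. So all differences $u_b-u_a$ lie in $\{0,\pm x_*\}$, and $u$ takes exactly two values. If each value occurred at least twice, $V$ would take at least three values. Therefore $u=\pm x_*(e^{1,a}-\mathbf 1/M)$ for some $a$, and

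$$
w\cdot\chi=\Big(1\mp\frac{x_*}M\Big)S\pm x_*\chi_a .
$$

As $0<x_*<1$, this never vanishes, and its sign is a vote rule. This proves Proposition 4, and with it (1). ∎

### 6. The threshold and the finite network

We have $W_C\ge Mr^2$ and

$$
W_E-Mr^2=(1-r^2)\big(1-(M-1)r^2\big).
$$

Thus $W_C>W_E$ whenever $(M-1)r^2>1$.

On the remaining range, put $y=r\sqrt M$. Uniformly on this range,

$$
W_C-W_E=(\mathbb E|y+Z|)^2-1+o(1).
$$

So $W_C-W_E$ changes sign, and all its zeros approach $y=\sqrt{\lambda_*}$. Near that point,

$$
\frac{d}{dy}\frac A{\sqrt M}=\mathbb E\operatorname{sign}(\chi_1+\dots+\chi_{M-1})\longrightarrow2\Phi(y)-1>0
$$

uniformly, while $W_E$ and $p_0^2$ have $y$-derivatives of order $1/M$. The zero is therefore unique for large $M$. It defines $r_M$, and $Mr_M^2\to\lambda_*$.

Finally, fix $K$, $M$ and $r$. By (A7), every ground state has the form $\sigma_i=f(\eta_i)$ for some rule $f$. There are finitely many rules, and the energy per neuron of each converges almost surely to $-W(f)/2$. For all large $N$, only maximizing rules can occur. This completes the proof of Theorem 1. ∎
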